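# Retraining Almost Never Closes the Routing Gap between Flow Matching and Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching (FM) and Optimal Transport (OT) can have nearly the same cost while sending the same noise to different data points. Reflow retrains FM on its own routing and never raises the cost. Does it also repair the routing? For a finite target with minimum spacing $\delta$, we prove that one round moves the routing, in Wasserstein-1 distance, by at most $2/\delta$ times the cost it saves. The constant is sharp. The iterates therefore converge, along a path of finite length. Starting from independent Gaussian noise, their limit is not optimal for almost every configuration of $N\ge3$ atoms in dimension $d\ge2$. On the rotated square of Han and Lee, both the routing gap and the cost gap keep their exact leading terms through any number of rounds. Finally, one round can multiply the routing gap of a coupling by $N-1$, but no more.

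**Keywords:** Flow Matching, Reflow, Semi-Discrete Optimal Transport

## 1. Introduction

FM learns a velocity field from straight segments that join noise to data [2, 3]. When the data are finitely many atoms, the exact flow assigns an atom to each noise sample. This assignment is its *routing*.

OT gives a second routing, the one of least quadratic cost. Han and Lee [1] compare the two after rotating one corner of a square by an angle $\theta$. The routings disagree on mass about $A|\theta|$, while the costs differ by only about $B\theta^2$. They also train on couplings that imitate the FM routing within a cost budget.

Without the budget, such training is one round of *reflow* [2]. Reflow can be repeated, and no round raises the cost. One might expect it to wear the routing gap down, particularly when FM starts close to OT.

We therefore ask: **When a routing gap is almost invisible to the cost, can retraining on that routing remove it?**

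We answer this for exact velocities.

(i) **Routing moves only in proportion to the cost saved**, with a sharp constant independent of the dimension and the number of atoms (Theorem 1). (ii) For **almost every finite target**, reflow stays bounded away from OT (Theorem 2). (iii) On the square, **the entire leading-order gap survives**, uniformly in the number of rounds (Theorem 3). (iv) For a general training coupling, we find the **largest factor by which one round can widen the gap** (Theorem 4).

## 2. Related Work

**Reflow and its limits.** Liu, Gong and Liu [2] show that reflow does not increase convex costs, and that the best of $n$ rounds has straightness defect $O(1/n)$. These facts do not give convergence of the couplings. Our identity (3) is a version of their cost-decrease identity. Hertrich, Chambolle and Delon [4] construct non-optimal fixed points, even for gradient-constrained velocities. For that variant, they ask where the iteration goes from the independent coupling. We treat unconstrained reflow. Chambolle and Hertrich [5] define weak rectified couplings and study limit points when minibatch OT steps are inserted. Pham et al. [6] study straightness after two rounds. Our results control the whole sequence, and our non-optimality result is generic.

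**Semi-discrete routing.** Pierret et al. [7] study the topology of FM cells and give a four-atom example in which they differ from OT cells. The capture argument in Section 3.3 adapts theirs and that of [8]. The boundary response $S$, the gap $q$ and the constants $A,B$ are due to [1], which derives the one-round expansions under three regularity hypotheses. We need error terms, so we verify those expansions directly. The new content of Theorem 3 is its uniformity over all later rounds.

## 3. Proposed Method

Our approach is to hold the destination fixed and follow how a round of reflow moves the *noise* assigned to it.

Section 3.2 bounds the length of this move. Section 3.3 uses its direction to find a quantity that reflow conserves. Section 3.4 treats the square, and Section 3.5 bounds the growth of the gap.

### 3.1 Setup

Let $a_1,\dots,a_N\in\mathbb R^d$ be distinct, with $N\ge2$ and probabilities $w_i>0$. Put $\delta=\min_{i\ne j}|a_i-a_j|$. A *coupling* $\pi$ is the law of a pair $(Z,K)$ with $Z\sim\mathcal N(0,I_d)$ and $\Pr[K=i]=w_i$. Its cost is $C(\pi)=\frac12\mathbb E|Z-a_K|^2$.

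The optimal coupling $\pi_{\rm OT}$ is unique. For suitable offsets $\lambda_i$, it has the form [10]
$$k_{\rm OT}(z)=\arg\max_i f_i(z),\qquad f_i(z)=a_i\cdot z-\lambda_i .$$
Let $L_i$ be the closed convex cell where $f_i$ is maximal. Following [1], define the routing gap and the cost gap by
$$D(\pi)=\Pr[K\ne k_{\rm OT}(Z)],\qquad \Delta C(\pi)=C(\pi)-C(\pi_{\rm OT}).$$
Since $\mathbb E\lambda_K$ is the same for all couplings, $\Delta C(\pi)=\mathbb E[\max_if_i(Z)-f_K(Z)]$.

We measure how far cells move by
$$W(\pi,\pi')=\inf\{\mathbb E|Z-Z'|:\ (Z,K)\sim\pi,\ (Z',K)\sim\pi'\}.$$
This is the $w$-weighted sum of the Wasserstein-1 distances between the laws of the noise given each label. It is a complete metric on couplings, and $C$ is continuous for it.

**Reflow.** Replace the usual FM variables $(t,x)$ by $u=t/(1-t)$ and $y=x/(1-t)$. The training path becomes $V_u=Z+ua_K$, and the FM equation becomes
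$$y'=m(u,y)=\sum_jp_j(u,y)\,a_j,\qquad p_j(u,y)=\Pr[K=j\mid V_u=y].\tag{1}$$

After the first round, $m$ may be discontinuous. We therefore call any random solution $(y_u)_{u\ge0}$ of (1) a *flow of $\pi$* if $y_u$ has the law of $V_u$ for every $u$. This is in the spirit of [5].

Flows exist by the superposition principle [9, Theorem 8.2.1], applied in the variables $(t,x)$. That principle represents a weakly continuous, finite-energy solution of the continuity equation as the time marginals of a random integral curve.

We show below that $y_u/u$ converges to an atom $a_{K'}$. The law $\pi'$ of $(y_0,K')$ is a *reflow* of $\pi$. A *reflow sequence* $(\pi_n)$ repeats this step. All results hold for every choice of flows. When $\pi_0$ is the independent coupling, $\pi_1$ is given by the exact FM routing $k_{\rm FM}$.

### 3.2 Routing moves in proportion to the cost saved

**The terminal atom.** The vector $y_u-um(u,y_u)$ has the law of $\mathbb E[Z\mid V_u]$, so its $L^2$ norm is at most $\sqrt d$. Also,
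$$(y_u/u)'=-\big(y_u-um(u,y_u)\big)/u^2 .$$
Hence $y_u/u$ converges almost surely to some $X$, and $\|y_u/u-X\|_{L^2}\le\sqrt d/u$. Since $V_u/u\to a_K$, we have $X=a_{K'}$ with $\Pr[K'=i]=w_i$.

Next,
$$\mathbb E\sum_jp_j(u,y_u)|a_j-y_u/u|^2=\mathbb E|a_K-V_u/u|^2=d/u^2 .$$
Thus $\mathbb E\sum_jp_j(u,y_u)|a_j-X|^2\le4d/u^2$. This quantity is also bounded, so it is integrable over $(0,\infty)$. Consequently the nonnegative variables
$$\tau_j=\mathbf 1_{\{j\ne K'\}}\int_0^\infty p_j(u,y_u)\,du$$
have finite means.

**Recovering the old coupling.** Integrating (1) shows that $y_u-uX$ converges almost surely to a vector $\tilde Z$ satisfying
$$y_0=\tilde Z+\sum_j\tau_j\,(a_{K'}-a_j).\tag{2}$$

We claim that $(\tilde Z,K')\sim\pi$. Let $i_u(y)$ index the atom nearest to $y/u$, and set $\Theta_u(y)=(y-ua_{i_u(y)},\,i_u(y))$. Almost surely,
$$\Theta_u(y_u)\to(\tilde Z,K'),\qquad \Theta_u(V_u)\to(Z,K).$$
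The left sides have the same law for every $u$, which proves the claim. Equation (2) thus carries $\pi$ to $\pi'$ without changing the label.

**The cost of the move.** Both $y_0$ and $\tilde Z$ are standard Gaussian, so
$$C(\pi)-C(\pi')=\mathbb E[X\cdot(y_0-\tilde Z)]=\int_0^\infty\mathbb E\big[X\cdot(X-m(u,y_u))\big]\,du .$$
Since $\mathbb Ep_j(u,y_u)=w_j$, we have $\mathbb E\sum_jp_j|a_j|^2=\mathbb E|X|^2$. The integrand therefore equals $\frac12\mathbb E\sum_jp_j|X-a_j|^2$, giving
$$C(\pi)-C(\pi')=\tfrac12\,\mathbb E\sum_j\tau_j\,|a_{K'}-a_j|^2.\tag{3}$$

Each nonzero term has $|a_{K'}-a_j|\ge\delta$. By (2), the right side of (3) is at least $\frac\delta2\mathbb E|y_0-\tilde Z|$. Summing over rounds and using completeness proves the following.

**Theorem 1 (finite length).** *For every coupling $\pi$ and every reflow $\pi'$ of it,*
$$W(\pi,\pi')\le\frac2\delta\big(C(\pi)-C(\pi')\big).\tag{4}$$
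*Every reflow sequence converges in $W$ to a coupling $\pi_\infty$, and for every $n$,*
$$W(\pi_n,\pi_\infty)\le\sum_{k\ge n}W(\pi_k,\pi_{k+1})\le\frac2\delta\,\Delta C(\pi_n).$$

**Why nearby routings trap reflow.** Consider scores $F_i(z)=a_i\cdot z+h_i(z)$, where the $h_i$ are arbitrary $(\delta/4)$-Lipschitz functions. Put $k_F=\arg\max_iF_i$, and define the regret
$$R(\pi)=\mathbb E\big[\max_iF_i(Z)-F_K(Z)\big]\ge0 .$$
One round raises $\mathbb E[a_K\cdot Z]$ by the cost saved. By (4), it changes $\mathbb Eh_K(Z)$ by at most half as much. Hence
$$R(\pi)-R(\pi')\ge\tfrac12\big(C(\pi)-C(\pi')\big)\ge0.\tag{5}$$

Regret controls routing by a standard margin argument. The function $F_i-F_j$ increases at rate at least $\delta/2$ in the direction of $a_i-a_j$. So the probability that some two scores are within $s$ of each other is at most $N^2s/\delta$. Adding the Markov bound $R(\pi)/s$ and optimizing over $s$ gives
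$$\Pr\nolimits_\pi[K\ne k_F(Z)]\le2N\sqrt{R(\pi)/\delta}.\tag{6}$$

Thus every such $k_F$ with the correct cell masses is a stable fixed point of reflow. OT is the case of constant $h_i$, for which $R=\Delta C$.

### 3.3 A conserved quantity and generic non-optimality

Let $\pi_0$ be independent. Fix a unit vector $e$, let $I$ be the set of indices maximizing $a_i\cdot e$, and put $w_I=\sum_{i\in I}w_i$.

**Tail masses only grow.** If $K'\in I$, then (2) gives $y_0\cdot e\ge\tilde Z\cdot e$. Hence, for every $i\in I$ and every $\beta$,
$$\Pr\nolimits_{\pi_n}[Z\cdot e>\beta,\ K=i]\quad\text{is nondecreasing in }n.\tag{7}$$

**FM in the tail.** Start the FM trajectory at $\beta e+\xi$, with $\beta\ge0$ and $\xi\perp e$. Write $y=\beta e+\bar y$. Then
$$p_j\propto w_j\exp\!\big(-u\beta\eta_j-\tfrac12|\bar y-ua_j|^2\big),\qquad \eta_j=\max_la_l\cdot e-a_j\cdot e\ge0 .$$

We first establish *capture*, uniformly in $\beta$. If $i\in I$ and $|\bar y/u-a_i|\le\delta/4$, then
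$$p_j/p_i\le(w_j/w_i)\,e^{-u^2\delta^2/4}\qquad(j\ne i).$$
Beyond a time $u_0$ independent of $\beta$, this forces $|m-a_i|<\delta/4$. Since $(\bar y/u)'=(m-\bar y/u)/u$, the point $\bar y/u$ cannot then leave this ball. It follows that $m\to a_i$ and the label is $i$. For $\beta=0$, the same argument applies to every atom.

As $\beta\to\infty$, the field converges pointwise for $u>0$ to the FM field of the atoms in $I$ with weights $w_i/w_I$. The fields are uniformly bounded, and uniformly Lipschitz in $\bar y$ on bounded time intervals. By Grönwall's inequality, the trajectories $\bar y$ converge at every fixed time.

The limiting field is invariant under translation along $e$. Its label thus depends only on $\xi$, and equals $i$ with probability $w_i/w_I$ for Gaussian $\xi$. For almost every $\xi$, the limiting trajectory enters the interior of a capture ball after time $u_0$. So $k_{\rm FM}(\beta e+\xi)$ equals the limiting label for all large $\beta$. Bounded convergence gives, for $n=1$,
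$$\lim_{\beta\to\infty}\Pr\nolimits_{\pi_n}[K=i\mid Z\cdot e>\beta]=w_i/w_I\qquad(i\in I).\tag{8}$$

These limits sum to one, and by (7) none of the probabilities can decrease with $n$. Hence **(8) holds uniformly in $n\ge1$**.

**OT in the tail.** Suppose $I=\{i,j\}$, so these two atoms form an edge of the convex hull. For large $\beta$, OT sends $\beta e+\xi$ to whichever of $i,j$ has the larger score at $\xi$. The limiting probability of $i$ is therefore $\Phi\big((\lambda_j-\lambda_i)/|a_i-a_j|\big)$, where $\Phi$ is the normal distribution function. This agrees with (8) only if
$$\lambda_j-\lambda_i=|a_i-a_j|\;\Phi^{-1}\!\Big(\frac{w_i}{w_i+w_j}\Big).\tag{9}$$

If (9) fails, one of the two labels, say $i$, has more tail mass under FM than under OT at some finite $\beta$. By (7), for all $n\ge1$,
$$D(\pi_n)\ge\Pr\nolimits_{\pi_1}[Z\cdot e>\beta,\,K=i]-\Pr\nolimits_{\pi_{\rm OT}}[Z\cdot e>\beta,\,K=i]>0.\tag{10}$$
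By (6), $\Delta C(\pi_n)$ is then bounded away from zero as well.

**Why (9) almost never holds.** Let $d\ge2$ and $N\ge3$. Fix $a_2,\dots,a_N$ and a unit vector $v$ such that the line $a_2+\mathbb Rv$ avoids $a_3,\dots,a_N$. Place $a_1=a_2+sv$. We claim that at most one $s>0$ admits optimal offsets satisfying (9) for the pair $(1,2)$.

Suppose that $s<\hat s$ both do, with scores $f_l$ and $\hat f_l$ normalized so that $f_2=\hat f_2$. Put $\ell(z)=v\cdot z+\Phi^{-1}(w_1/(w_1+w_2))$. Then
$$f_1-f_2=s\ell,\qquad \hat f_1-f_1=(\hat s-s)\ell,\qquad \hat f_l-f_l=c_l\quad(l\ge2),$$
for constants $c_l$ with $c_2=0$. Define
$$J=\{1\}\cup\{l\ge3:c_l>0\},\qquad M=\max_{l\in J}f_l-\max_{l\notin J}f_l ,$$
and define $\hat M$ likewise, with the same $J$.

Scores outside $J$ do not increase, and those in $J\setminus\{1\}$ strictly increase. On $L_1$ we have $\ell\ge0$, so the first score strictly increases there unless $\ell=0$. Therefore
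$$M(z)\ge0\ \Longrightarrow\ \hat M(z)>0\ \text{ or }\ z\in L_1\cap\{\ell=0\}.\tag{11}$$

Both $\{M>0\}$ and $\{\hat M>0\}$ have Gaussian mass $\sum_{l\in J}w_l$. By (11), they agree up to a null set. The open set $\{M<0,\ \hat M>0\}$ is thus empty.

On the boundary of $\{M<0\}$, we consequently have $M=0$ and $\hat M\le0$. By (11), this boundary lies in $L_1\cap\{\ell=0\}$. It disconnects $\mathbb R^d$, because $M$ takes both signs. No proper closed subset of a hyperplane does that, so the whole hyperplane $\{\ell=0\}$ lies in $L_1$.

The affine function $f_1-f_3$ is then nonnegative on this hyperplane. This forces $a_1-a_3$ to be parallel to $v$, a contradiction.

The configurations admitting optimal offsets that satisfy (9) form a measurable set, being the projection of a $\sigma$-compact set of pairs $(a,\lambda)$. Polar coordinates for $a_1-a_2$ and Fubini's theorem show that this set is null. The same holds for every pair of indices. Finally, almost every configuration has no three collinear atoms, so its hull has an edge containing exactly two. Applying (10) to that edge gives the result.

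**Theorem 2 (generic non-optimality).** *Fix $d\ge2$, $N\ge3$ and positive weights. For Lebesgue-almost every $(a_1,\dots,a_N)$ there is $c>0$ such that every reflow sequence started from the independent coupling satisfies*
$$D(\pi_n)\ge c\quad\text{and}\quad\Delta C(\pi_n)\ge c\qquad\text{for all }n\ge1 .$$
*In particular, the sequence converges and its limit is not $\pi_{\rm OT}$.*

### 3.4 The square keeps its leading-order gap

Let $b_1,\dots,b_4$ be $(1,1),(-1,1),(-1,-1),(1,-1)$. The target of [1] has equal weights and atoms $rb_i$, with the fourth rotated counterclockwise by $\theta$. Changing $r$ only rescales $u$ and multiplies $\Delta C$ by $r$, so we take $r=1$ in the proof. We will construct scores for which FM has very small regret, then apply (5) and (6).

Write $\varphi$ for the normal density, $\varphi_0=\varphi(0)$ and $\kappa=\varphi_0/2$. For real $\beta$, let $Y_\beta'=\tanh(uY_\beta)$ with $Y_\beta(0)=\beta$, and put
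$$g_\beta=\tfrac14\big(1-\tanh(uY_\beta)\big)(1+uY_\beta),\qquad S(\beta)=-\int_0^\infty e^{-u^2/2}g_\beta\,du,\qquad q=S+\kappa .$$
Since $e^{-u^2/2}(g_\beta-g_{-\beta})=-\frac12(e^{-u^2/2}Y_\beta)'$, we have
$$S(-\beta)=S(\beta)+\beta/2.\tag{12}$$

Set $H=\log(1/|\theta|)$. The notation $\tilde O$ hides constants and fixed powers of $H$. Events of probability $O(e^{-cH^2})$, with $c>0$, contribute less than any power of $|\theta|$ to all expectations below, so we discard them. In particular, we assume $|z_1|,|z_2|\le H$.

Let $\varepsilon=|\theta|H^{c_0}$ for a large constant $c_0$. The *junction* is the region where both $|z_j|\le\varepsilon$. The four *strips* form the region where exactly one of these inequalities holds.

**FM routing.** At $\theta=0$, the field is $m^0=(\tanh uy_1,\tanh uy_2)$. Direct differentiation gives
$$\partial_\theta m^\theta\big|_{0}=\tfrac14(1+\tanh uy_1)(1-\tanh uy_2)\big[(1,1)+u(y_1+y_2)(b_4-m^0)\big].\tag{13}$$
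For $u\le H$, trajectories stay in $[-3H,3H]^2$. There, all derivatives of $m^\theta$ in $(\theta,y)$ up to order two are $\tilde O(1)$.

Define
$$G(u,\beta)=\frac1{\partial_\beta Y_\beta(u)}=\exp\Big(-\int_0^us\,\operatorname{sech}^2(sY_\beta(s))\,ds\Big).$$
Then $e^{-u^2/2}=G(u,0)\le G(u,\beta)\le1$. Since $G$ decreases in $u$,
$$|\partial_\beta G(u,\beta)|\le\int_0^u2s^2\,\frac{G(u,\beta)}{G(s,\beta)}\,ds\le u^3 .$$

Write the perturbed trajectory from $z$ as $y_j(u)=Y_{\zeta_j(u)}(u)$. Then
$$\zeta_j'=G(u,\zeta_j)\,(m_j^\theta-m_j^0)(u,y),\qquad\zeta(0)=z .$$
So $\zeta-z=\tilde O(\theta)$ on $[0,H]$. Note that $y_j$ and $\zeta_j$ have the same sign. If $|z_j|>\varepsilon$, this is the sign of $z_j$.

If $|z_1|\le\varepsilon$, the bounds on $G$ give
$$G(u,\zeta_1)=e^{-u^2/2}+\tilde O(\theta),\qquad e^{-u^2/2}\,\big|y(u)-(0,Y_{z_2}(u))\big|=\tilde O(\theta).$$
By (13), $\zeta_1'=\theta e^{-u^2/2}g_{z_2}+\tilde O(\theta^2)$. The second coordinate is treated identically, with $g_{-z_1}$ in place of $g_{z_2}$. Thus, whenever $|z_j|\le\varepsilon$,
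$$\zeta_j(H)=x_j+\tilde O(\theta^2),\qquad x_1:=z_1-\theta S(z_2),\quad x_2:=z_2-\theta S(-z_1).\tag{14}$$

Finally, $y(H)/H$ has the law of $a_K+Z/H$. Outside a discarded event it lies in a capture ball, and each ball lies in the quadrant of its atom. The FM label is therefore the quadrant of $\zeta(H)$.

**Scores that nearly reproduce FM.** Let $S_H$ be $S$ with its integral truncated at $H$. The function $(1-\tanh s)(1+s)$ and its derivative are bounded for $s\ge0$, and $\partial_\beta Y_\beta\le e^{u^2/2}$. Hence, on $[0,\infty)$,
$$|S-S_H|=O(e^{-H^2/2}),\qquad |S_H'|=O(H^2).$$
Take
$$F_i(z)=a_i\cdot z-\theta\,b_i\cdot\big(S_H(|z_2|),\,S_H(|z_1|)\big).\tag{15}$$
The added terms are $\tilde O(\theta)$-Lipschitz, so (5) and (6) apply for small $\theta$.

Since $F_i=b_i\cdot z+\tilde O(\theta)$, the routing $k_F$ also respects the sign of every coordinate with $|z_j|>\varepsilon$. Thus only two labels compete in each strip. Using (12) and $a_4=b_4+\theta(1,1)+O(\theta^2)$, we obtain their score differences up to $\tilde O(\theta^2)$:

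| Strip | Upper | Bottom | Left | Right |
|---|---|---|---|---|
| Difference | $F_1-F_2$ | $F_4-F_3$ | $F_2-F_3$ | $F_1-F_4$ |
| Value | $2x_1$ | $2x_1$ | $2x_2$ | $2x_2$ |

By (14), $k_{\rm FM}$ and $k_F$ disagree in the strips only where the relevant $x_j$ is $\tilde O(\theta^2)$. This set has mass $\tilde O(\theta^2)$, and the pointwise regret on it is $\tilde O(\theta^2)$. The junction has mass $\tilde O(\theta^2)$ and pointwise regret $\tilde O(\theta)$. Therefore
$$\Pr[k_{\rm FM}\ne k_F]=\tilde O(\theta^2),\qquad R(\pi_1)=\tilde O(|\theta|^3).$$
Now (5) and (6) give, uniformly in $n\ge1$,
$$0\le C(\pi_1)-C(\pi_n)=\tilde O(|\theta|^3),\qquad \Pr\nolimits_{\pi_n}[K\ne k_{\rm FM}(Z)]=\tilde O(|\theta|^{3/2}).\tag{16}$$

**Comparison with OT.** Normalize $\sum_i\lambda_i=0$. The offsets stay bounded because every cell has mass $1/4$. They tend to zero with $\theta$, since the optimal cells at $\theta=0$ are the quadrants.

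Expanding along the four straight boundaries, the cell masses differ from $1/4$ by
$$-\tfrac{\varphi_0}4\mathcal L\lambda+\tfrac{\theta\varphi_0^2}2(-1,0,1,0)+O(\theta^2+|\lambda|^2),$$
where $\mathcal L$ is the Laplacian of the 4-cycle. This matrix is invertible on zero-sum vectors. Hence $\lambda=\theta\varphi_0(-1,0,1,0)+O(\theta^2)$, in agreement with [1]. Up to $O(\theta^2)$, the OT scores are thus (15) with $S_H$ replaced by $-\kappa$.

At distance $\beta$ along any strip, FM and OT therefore disagree on an interval of length $|\theta q(\beta)|$, up to a set of length $\tilde O(\theta^2)$. Across this interval, the OT regret grows from zero with slope $2+O(\theta)$. Integrating, and bounding the junction as before, gives
$$D(\pi_1)=A|\theta|+\tilde O(\theta^2),\qquad\Delta C(\pi_1)=B\theta^2+\tilde O(|\theta|^3).$$
With $r$ restored, the constants are those of [1]:
$$A=4\varphi_0\int_0^\infty\varphi\,|q|\,d\beta,\qquad B=4r\varphi_0\int_0^\infty\varphi\,q^2\,d\beta .$$
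They are positive because $q(\beta)\to\kappa$ as $\beta\to\infty$. Combining these expansions with (16) proves the following.

**Theorem 3 (persistence of the gap).** *For the rotated square, start reflow from the independent coupling. As $\theta\to0$, uniformly over all $n\ge1$ and all choices of flows,*
$$D(\pi_n)=A|\theta|+\tilde O(|\theta|^{3/2}),\qquad \Delta C(\pi_n)=B\theta^2+\tilde O(|\theta|^3).$$
*Moreover, every $\pi_n$ disagrees with the original FM routing with probability $\tilde O(|\theta|^{3/2})$.*

### 3.5 How much one round can widen the gap

We return to an arbitrary finite target and coupling.

**Targets without obtuse angles.** Suppose $(a_i-a_j)\cdot(a_i-a_l)\ge0$ for all $i,j,l$. Adding a nonnegative multiple of $a_i-a_j$ then decreases none of the functions $f_i-f_l$. By (2), $\tilde Z\in L_{K'}$ implies $y_0\in L_{K'}$. Hence $D(\pi')\le D(\pi)$.

**General targets.** Choose a smooth nondecreasing function $\omega$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. For fixed $i$ and $s>0$, define the $C^1$ function
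$$\chi(u,y)=\omega\big(\operatorname{dist}(y-ua_i,L_i)/s\big).$$
Its derivative is $\nabla\chi\cdot(m-a_i)$ along the flow and $\nabla\chi\cdot(a_K-a_i)$ along a training path. By conditional Jensen's inequality, the expected integral of the positive part of this derivative is no larger for the flow.

Along a flow path with $y_0\in L_i$ and $K'\ne i$, the function $\chi$ rises from $0$ to $1$. Indeed, $f_{K'}-f_i$ tends to $+\infty$ at $y_u-ua_i$.

Along a training path, the distance is convex in $u$, so the total increase of $\chi$ is at most one. It is zero if $K=i$. If $K\ne i$ and $Z$ is interior to $L_K$, it is zero for small $s$, because $f_K-f_i$ is positive and increasing along $V_u-ua_i$. Letting $s\to0$ gives
$$\Pr[y_0\in L_i,\ K'\ne i]\le\Pr[K\ne k_{\rm OT}(Z),\ K\ne i].$$
Summing over $i$ completes the proof of the following.

**Theorem 4 (amplification).** *Every reflow satisfies $D(\pi')\le(N-1)D(\pi)$. If no three atoms form an angle greater than $90^\circ$, then $D(\pi')\le D(\pi)$.*

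## 4. Examples

We use exact examples to check the constants and to make the condition (9) explicit.

**The constant $2/\delta$ is attained.** Take equally weighted atoms $\pm1$ on the line and the independent coupling. FM routes by sign and saves cost $\mathbb E|Z|$. Every triple in the definition of $W$ satisfies $\mathbb E|Z'-Z|\ge\mathbb E[a_K(Z'-Z)]=\mathbb E|Z|$. Since $\delta=2$, equality holds in (4).

**No linear bound holds for continuous targets in general.** Couple two standard normals with correlation $1-s$, for small $s>0$. One round gives the identity coupling. It saves cost $s$ but moves the noise by $2\sqrt{s/\pi}$ on average.

**The factor $N-1$ is attained.** Take equally weighted atoms $(1,0),\dots,(N,0)$ in the plane, whose OT cells are vertical slabs. In the upper half-plane, relabel points of the first slab as $N$ with probability $s\in(0,1)$. In the lower half-plane, relabel points of the last slab as $1$ with the same probability. This coupling has $D=s/N$.

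On each horizontal line, the quantile paths form a flow, because the one-dimensional continuity equation determines the flux. The resulting routing is monotone and shifts each of the $N-1$ boundaries by conditional mass $s/N$. Hence $D(\pi')=(N-1)s/N$.

**Equal weights force equal exterior angles.** Suppose the $N\ge3$ atoms have equal weights and are all vertices of their hull. If reflow from the independent coupling converges to OT, then (9) gives $\lambda_i=\lambda_j$ on every edge. The edge graph is connected, so the OT cells are the normal cones. Each cone must therefore have Gaussian mass $1/N$.

Among triangles, only equilateral ones qualify. Among convex quadrilaterals, only rectangles do. In those cases, after centering, trajectories cannot cross the mirror lines, so FM already equals OT. Thus, for equally weighted triangles and convex quadrilaterals, **reflow converges to OT if and only if the first flow is already optimal**. In particular, it fails for every $0<|\theta|<\pi/4$ in the family of [1].

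## 5. Conclusion

For finite targets, reflow can move the routing only in proportion to the cost it saves. It therefore always converges, but from independent Gaussian noise it almost never converges to OT when $N\ge3$ and $d\ge2$. On the square, the separation between routing and cost persists through every round with the same leading constants.

These results concern exact, unconstrained velocities. We do not obtain a rate of convergence or a quantitative value of $c$ in Theorem 2. We also do not prove that the limit is always deterministic or straight.
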